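\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Optimal Complexity of Spingarn's Problem for Bounded Operators with Applications to Operator Splitting and Nonsmooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the oracle complexity of Spingarn's problem under the $\varepsilon$-enlargement termination criterion. Let the operator be bounded by $M$, let a primal solution lie within distance $D$, and let $\rho\ll M$ and $\epsilon\ll\rho D$ be the tolerances on the residual and on the enlargement. Put $\mathcal N=(M/\rho)\log(\rho D/\epsilon)$. We prove that $\Theta(\mathcal N)$ resolvents are necessary and sufficient, and that the best linear rate in $\epsilon$ is exactly $(M-\rho)/(M+\rho)$. If only values of the operator are available, then $\Theta(\mathcal N^2)$ of them are necessary and sufficient. One inexact partial inverse method attains both bounds, without strong monotonicity or error bounds. The squared logarithm is unavoidable even for convex functions and randomized methods. In particular, finding an $\epsilon$-subgradient of norm at most $\rho$ of a Lipschitz convex function, which is the stopping test of bundle methods, takes $\Theta\big((M/\rho)^2\log^2(\rho D/\epsilon)\big)$ subgradients.
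\end{abstract}

\section{Introduction}
\label{sec:int}

The partial inverse method of J. E. Spingarn~\cite{spi} looks for a pair $(x,u)$ in the graph of a maximal monotone operator $T$, with $x$ in a closed subspace $V$ and $u$ in $V^\perp$. In a product space it becomes a parallel splitting method for sums of operators. Inexact versions, which allow the resolvent of $T$ to be approximated by a bundle method, were given in~\cite{ouo,bss06}; see~\cite{zys} for a recent application. Costa Lima and Marques Alves~\cite{lim.alv} analyzed an inexact version within the hybrid proximal extragradient framework~\cite{sol.sva}. Following Monteiro and Svaiter~\cite{mon.sva}, they stop when $u\in T^\varepsilon(x)$ with $\varepsilon\le\epsilon$, and $x$ and $u$ are within $\rho$ of $V$ and $V^\perp$. They proved that $\mathcal O(\max\{d_0/\rho,\,d_0^2/\epsilon\})$ iterations suffice, where $d_0$ is the initial primal-dual distance to the solutions. Their analysis does not count the work spent on the subproblems, and it leaves open how the complexity of the problem really depends on the two tolerances.

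These tolerances have different meanings. The number $\rho$ is the size of a perturbation of the problem, while $\epsilon$ measures how accurately the perturbed problem is solved. Ergodic estimates suit the balanced case $\epsilon\approx\rho D$, where $D$ is the distance to a primal solution. For smaller $\epsilon$, the general bounds known to us for partial inverse methods and for bundle methods~\cite{lia.mon} grow like a power of $1/\epsilon$. Halpern acceleration~\cite{lie,kim,yan} can give $\varepsilon=0$, but at a point whose distance to $V$ is of order $1/k$. Linear rates have been obtained under further assumptions, such as sharpness~\cite{gof} or growth and piecewise smoothness~\cite{lin.zha}.

For convex functions and $V$ the whole space, the question is that of making subgradients small. Recursive regularization~\cite{all,dav.dru} reaches related stationarity measures with $\rho^{-2}$ times the cube of a logarithm. A lower bound with one logarithm is known for noisy gradients~\cite{fos}. Kornowski and Shamir~\cite{kor.sha} showed that $\epsilon=0$ cannot be reached in finite time, and gave upper and lower bounds, which do not match, for Goldstein's notion of stationarity.

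In this paper we settle the question for operators bounded by a constant $M$, a class that contains the subdifferentials of Lipschitz convex functions. We require $x\in V$ exactly. Let
\begin{equation}
\label{eq:N}
 \mathcal N:=\frac{M}{\rho}\,\log\frac{\rho D}{\epsilon}.
\end{equation}
When $\rho/M$ and $\epsilon/(\rho D)$ are below absolute constants, we prove the following.
\begin{itemize}
\item The optimal number of resolvents of $T$, over all deterministic methods, is $\Theta(\mathcal N)$. As $\epsilon\to0$ it is asymptotic to $\log(1/\epsilon)/\log\frac{M+\rho}{M-\rho}$.
\item The optimal number of evaluations of $T$, over all deterministic or randomized methods, is $\Theta(\mathcal N^2)$. It is attained with only $\mathcal O(\mathcal N)$ projections onto $V$. The lower bound already holds for unconstrained convex minimization.
\end{itemize}
Thus, for fixed $\rho$, the best $\epsilon$ decays exponentially in the number of resolvents, and exponentially in the square root of the number of subgradients. As usual, the lower bounds concern spaces of large dimension.

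The hardest part is the squared logarithm in the second lower bound. We write the property that a function reveals one coordinate per query as a system of inequalities that is \emph{linear} in the conjugate function. This allows us to average the conjugates of exponentially many functions, each of which rules out only some of the small subgradients.

\vspace{0.3cm}
\noindent
{\bf Contents.} Section~\ref{sec:bm} collects facts on enlargements and on the approximation of resolvents. Section~\ref{sec:pi} gives the method and the upper bounds, and Section~\ref{sec:low} gives the lower bounds. Section~\ref{sec:app} treats sums of operators and nonsmooth convex optimization.

\section{Background Materials and Notation}
\label{sec:bm}

\subsection{General Results and Notation}

Throughout, $\HH$ is a real Hilbert space, $P_V$ is the orthogonal projector onto a closed subspace $V$, and $\mathrm G(T)$ is the graph of $T:\HH\tos\HH$. The $\varepsilon$-enlargement~\cite{bis} of a maximal monotone $T$ is
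\[
 T^\varepsilon(x):=\{u\in\HH:\ \inner{u'-u}{x'-x}\ge-\varepsilon\ \ \forall (x',u')\in \mathrm G(T)\}.
\]
We have $T^0=T$, and $\partial_\varepsilon f(x)\subset(\partial f)^\varepsilon(x)$ for $f$ proper, closed and convex. We say that $T$ is \emph{bounded by $M$} if its domain is $\HH$ and $\norm u\le M$ for all $(x,u)\in\mathrm G(T)$. We use the transportation formula in the form stated in~\cite{lim.alv}.

\begin{theorem}[{\cite[Theorem 2.3]{bss99}}]
\label{th:tf}
Let $T$ be maximal monotone, let $u_\ell\in T^{\varepsilon_\ell}(x_\ell)$ for $\ell=1,\dots,k$, and let $t_\ell\ge0$ have sum $1$. Put
\[
 x^a:=\sum_\ell t_\ell x_\ell,\qquad u^a:=\sum_\ell t_\ell u_\ell,\qquad
 \varepsilon^a:=\sum_\ell t_\ell\big(\varepsilon_\ell+\inner{u_\ell}{x_\ell}\big)-\inner{u^a}{x^a}.
\]
Then $\varepsilon^a\ge0$ and $u^a\in T^{\varepsilon^a}(x^a)$. If $T=\partial f$ and $u_\ell\in\partial_{\varepsilon_\ell}f(x_\ell)$ for all $\ell$, then $u^a\in\partial_{\varepsilon^a}f(x^a)$.
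\end{theorem}

We call $(x^a,u^a,\varepsilon^a)$ the \emph{average} of the triples $(x_\ell,u_\ell,\varepsilon_\ell)$. Item (b) of the next lemma is the Br\o ndsted--Rockafellar property of enlargements~\cite{bss99}.

\begin{lemma}
\label{lm:basic}
Let $T$ be maximal monotone and $u\in T^\varepsilon(x)$.
\begin{itemize}
\item[\emph{(a)}] If $T$ is bounded by $M$, then $\norm u\le M$ and $u\in T^{\varepsilon+2M\norm{x-\bar x}}(\bar x)$ for all $\bar x\in\HH$. The same holds for the $\varepsilon$-subdifferential of an $M$-Lipschitz convex function.
\item[\emph{(b)}] If $\rho,\epsilon>0$ and $\varepsilon\le\epsilon$, there is $(x',u')\in\mathrm G(T)$ with $\norm{u'-u}\le\rho$ and $\norm{x'-x}\le\epsilon/\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Taking $x'=x+tu$, $t>0$, in the definition gives $\norm u^2\le M\norm u+\varepsilon/t$. Hence $\norm u\le M$. Replacing $x$ by $\bar x$ therefore changes each of $\inner{u'-u}{x'-x}$ and $f(x)-\inner ux$ by at most $2M\norm{x-\bar x}$.

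(b) Let $\lambda=\epsilon/\rho^2$. Minty's theorem gives $(x',u')\in\mathrm G(T)$ with $x'-x=-\lambda(u'-u)$, and then $\lambda\norm{u'-u}^2\le\epsilon$.
\end{proof}

\subsection{On the Approximate Computation of Resolvents}

The following procedure is the subgradient method with linearly growing weights; see~\cite{bac} for convex functions.

\begin{lemma}
\label{lm:inner}
Let $T$ be maximal monotone and bounded by $M$, and let $z\in\HH$, $\lambda>0$. Set $h_0=0$ and, for $t=1,\dots,L$,
\[
 p_t=z-\lambda h_{t-1},\qquad g_t\in T(p_t),\qquad h_t=h_{t-1}+\tfrac{2}{t+1}(g_t-h_{t-1}).
\]
The average $(\tilde x,u,\varepsilon)$ of the triples $(p_t,g_t,0)$, with weights proportional to $t$, satisfies
\[
 u\in T^\varepsilon(\tilde x),\qquad \norm{\lambda u+\tilde x-z}^2+2\lambda\varepsilon\le 16\lambda^2M^2/L .
\]
\end{lemma}
\begin{proof}
Let $W_t=t(t+1)/2$. Then $W_th_t=\sum_{i\le t}i\,g_i$, so $u=h_L$ and $\norm{h_t}\le M$. By the definition of $\varepsilon$ and the convexity of $\norm\cdot^2$,
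\begin{align*}
 \norm{\lambda u+\tilde x-z}^2+2\lambda\varepsilon
 &=\lambda^2\norm u^2+\norm{\tilde x-z}^2+\frac{2\lambda}{W_L}\sum_t t\inner{g_t}{p_t-z}\\
 &\le\frac{\lambda^2}{W_L}\Big[W_L\norm{h_L}^2+\sum_t t\big(\norm{h_{t-1}}^2-2\inner{g_t}{h_{t-1}}\big)\Big].
\end{align*}
Expanding $\norm{h_t}^2$ gives
\[
 W_t\norm{h_t}^2-W_{t-1}\norm{h_{t-1}}^2+t\big(\norm{h_{t-1}}^2-2\inner{g_t}{h_{t-1}}\big)=\frac{t^2}{W_t}\norm{g_t-h_{t-1}}^2\le8M^2.
\]
Hence the bracket is at most $8M^2L$.
\end{proof}

\section{An Inexact Partial Inverse Method with Geometric Scaling}
\label{sec:pi}

Let $V\subset\HH$ be a closed subspace. Spingarn's problem is to find $x,u$ with
\begin{equation}
\label{eq:prob}
 x\in V,\qquad u\in V^\perp,\qquad u\in T(x).
\end{equation}
We fix a starting point $x_0\in V$ and assume:
\begin{itemize}
\item[(A.1)] $T$ is maximal monotone and bounded by $M$;
\item[(A.2)] problem \eqref{eq:prob} has a solution $(x^*,u^*)$ with $\norm{x^*-x_0}\le D$.
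\end{itemize}
For tolerances $\rho,\epsilon>0$, we seek a triple $(x,u,\varepsilon)$ with
\begin{equation}
\label{eq:tc}
 x\in V,\qquad u\in T^\varepsilon(x),\qquad \norm{P_Vu}\le\rho,\qquad \varepsilon\le\epsilon .
\end{equation}
This implies the criterion of~\cite{lim.alv}, and for $V=\HH$ it is the criterion of~\cite{mon.sva}. By Lemma~\ref{lm:basic}(a), a triple that has $\dist(x,V)\le\delta$ in place of $x\in V$ yields one satisfying \eqref{eq:tc} with tolerance $\epsilon+2M\delta$.

\medskip
\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{algorithm}
\label{alg}
{\bf An inexact partial inverse method with geometric scaling for \eqref{eq:prob}}
\end{algorithm}
\begin{itemize}
\item[(0)] Choose $q\in\,]0,1[$, $\lambda>0$, and either $\beta=1$, $\nu\ge0$ or $\beta=2$, $\nu=0$. Put $\lambda_k=\lambda q^{k-1}$ for all $k\geq1$. Set $c_0=x_0$, $v_0=y_0=0$ and $k=1$.
\item[(1)] With $z_k=x_{k-1}+\lambda_k(v_{k-1}+y_{k-1})$, find $(\tilde x_k,u_k,\varepsilon_k)\in\HH\times\HH\times\R_+$ such that
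\begin{equation}
\label{eq:step1}
 u_k\in T^{\varepsilon_k}(\tilde x_k),\qquad \norm{\lambda_ku_k+\tilde x_k-z_k}^2+2\lambda_k\varepsilon_k\le\nu\lambda_k^2 .
\end{equation}
\item[(2)] Put
\begin{equation}
\label{eq:step2}
\begin{aligned}
 v_k&=qv_{k-1}+(1-q)P_Vu_k, &\qquad c_k&=qc_{k-1}+(1-q)P_V\tilde x_k,\\
 x_k&=c_k-\frac{\beta\lambda_{k+1}}{1-q}\,v_k, & y_k&=y_{k-1}-\frac{\beta}{\lambda_k}P_{V^\perp}\tilde x_k ,
\end{aligned}
\end{equation}
increase $k$ by one and return to step 1.
\end{itemize}
\end{minipage}}
\medskip

\noindent
\emph{Remarks.} 1) If $\nu=0$, step 1 is the resolvent $\tilde x_k=(\lambda_kT+I)^{-1}z_k$. 2) For $\beta=\lambda=1$ and $q\to1$, step 2 becomes $x_k=x_{k-1}-P_Vu_k$, $y_k=y_{k-1}-P_{V^\perp}\tilde x_k$, which is the update of~\cite{lim.alv}. The choice $\beta=2$ is an over-relaxation. 3) A constant scaling factor was studied in~\cite{mah}. Geometric stepsizes and penalties appear in~\cite{gof} and~\cite{lcm}. The vector $v_k$ plays the part of the aggregate subgradient of bundle methods~\cite{kiw}.

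\medskip
Define
\[
 A_k:=q^{-k},\qquad B_k:=A_k-1,\qquad \alpha_k:=A_k-A_{k-1}=(1-q)q^{-k}.
\]
The \emph{ergodic} triple $(\tilde x^a_k,u^a_k,\varepsilon^a_k)$ is the average of $(\tilde x_\ell,u_\ell,\varepsilon_\ell)$, $\ell=1,\dots,k$, with weights $\alpha_\ell/B_k$. The output of the method is $(\bar x_k,u_k^a,\bar\varepsilon_k)$, where
\[
 \bar x_k:=P_V\tilde x_k^a,\qquad \bar\varepsilon_k:=\varepsilon_k^a+2M\norm{P_{V^\perp}\tilde x_k^a}.
\]
We also put
\begin{equation}
\label{eq:par}
 \kappa:=\frac{\beta\lambda}{1-q},\qquad \tau:=\frac{(1-q)\lambda}{\beta q},\qquad K:=\kappa+\tau,\qquad
 s:=\sqrt{\frac\tau K}=\frac{1-q}{\sqrt{(1-q)^2+\beta^2q}}.
\end{equation}
For fixed $\beta$, each pair $s\in\,]0,1[$, $K>0$ comes from exactly one pair $(q,\lambda)$. For $\beta=2$ we have $q=(1-s)/(1+s)$. The following estimate is proved in Subsection~\ref{sub:rate}.

\begin{theorem}
\label{th:rate}
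Assume \emph{(A.1)} and \emph{(A.2)}, and let $r_k:=2D/K+s\sqrt{M^2+\nu k}$. Then, for all $k\ge1$,
\[
 u_k^a\in T^{\bar\varepsilon_k}(\bar x_k),\qquad
 \norm{P_Vu_k^a}\le\frac{r_k}{1-q^k},\qquad
 \bar\varepsilon_k\le5Kq^k\Big(\frac{r_k}{1-q^k}\Big)^2 .
\]
\end{theorem}

With exact resolvents, $r_k$ does not depend on $k$. The residual then stays bounded while $\bar\varepsilon_k$ decreases geometrically.

\begin{theorem}[Iteration-complexity]
\label{th:up}
Assume \emph{(A.1)} and \emph{(A.2)}, and let $0<\rho<M$ and $0<\epsilon\le\rho D$.
\begin{itemize}
\item[\emph{(a)}] Let $\zeta\in\,]0,1[$, $\beta=2$, $\nu=0$, $s=(1-\zeta)\rho/M$ and $K=4D/(\zeta\rho)$. The output of \emph{Algorithm~\ref{alg}} satisfies \eqref{eq:tc} after
\[
 N=\Big\lceil\log\frac{20\rho D}{\zeta\epsilon}\Big/\log\frac{1+s}{1-s}\Big\rceil
\]
iterations, each of which uses one resolvent. For $\zeta=1/2$ this is at most $\lceil(M/\rho)\log(40\rho D/\epsilon)\rceil$.
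\item[\emph{(b)}] Let $N=\lceil5(M/\rho)\log(80\rho D/\epsilon)\rceil$, $\beta=1$, $\nu=M^2/N$, $s=\rho/(4M)$ and $K=16D/\rho$. Perform step 1 by Lemma~\ref{lm:inner} with $L=16N$. After $N$ iterations the output satisfies \eqref{eq:tc}. The method uses $16N^2$ evaluations of $T$, $2N$ projections onto $V$ and no resolvents.
\end{itemize}
If $T=\partial f$, then in both cases $u^a_N\in\partial_{\epsilon}f(\bar x_N)$.
\end{theorem}
\begin{proof}
(a) Here $r_N=(1-\zeta/2)\rho$ and $q^N\le\zeta\epsilon/(20\rho D)\le\zeta/2$. So $r_N/(1-q^N)\le\rho$, and Theorem~\ref{th:rate} gives $\bar\varepsilon_N\le5K\rho^2q^N\le\epsilon$. The last claim follows from $\log\frac{1+s}{1-s}\ge2s$.

(b) Lemma~\ref{lm:inner} gives \eqref{eq:step1}. Since $3/4\le(1-q)^2+q\le1$, we have $\rho/(5M)\le1-q\le1/4$. Hence $q^N\le\epsilon/(80\rho D)\le1/2$. Also $r_N=\rho/8+\sqrt2\rho/4\le\rho/2$, and we conclude as in (a).

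The statement on $\partial_\epsilon f$ follows from the last assertions of Theorem~\ref{th:tf} and Lemma~\ref{lm:basic}(a).
\end{proof}

\noindent
\emph{Remarks.} 1) The inclusion in Theorem~\ref{th:rate} does not use (A.2), so a run can check whether it has succeeded. If $D$ is unknown, trying $D=2^{2^j}\epsilon/\rho$ for $j=0,1,\dots$ changes the orders of complexity only by a constant factor. 2) For $\epsilon\approx\rho D$, the separate counts of projections and evaluations in (b) agree with those of communication sliding~\cite{llz}, which also uses an inner subgradient loop.

\subsection{Proof of Theorem \ref{th:rate}}
\label{sub:rate}

\begin{proposition}
\label{pr:key}
Let $S_k:=\sum_{\ell=1}^k\alpha_\ell\big(\varepsilon_\ell+\inner{u_\ell}{\tilde x_\ell}\big)$. Then, for all $k\geq 1$,
\[
 S_k\le A_k\inner{v_k}{c_k}-\frac\kappa2\norm{v_k}^2-\frac\tau2\norm{y_k}^2+\frac{\tau\nu k}2 .
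\]
\end{proposition}
\begin{proof}
Note that $x_k,c_k,v_k\in V$ and $y_k\in V^\perp$. Fix $k\ge1$ and write
\[
 p=P_V\tilde x_k,\qquad w=P_{V^\perp}\tilde x_k,\qquad d=P_Vu_k-v_{k-1},\qquad e=P_{V^\perp}u_k-y_{k-1}.
\]
The components of $\lambda_ku_k+\tilde x_k-z_k$ in $V$ and $V^\perp$ are $\lambda_kd+p-x_{k-1}$ and $\lambda_ke+w$. Put
\[
 E_1=\inner d{p-x_{k-1}}+\frac{\beta\lambda_k}2\norm d^2,\qquad E_2=\inner ew+\frac\beta{2\lambda_k}\norm w^2 .
\]
If $\beta=1$, then $2\lambda_kE_1\le\norm{\lambda_kd+p-x_{k-1}}^2$ and $2\lambda_kE_2\le\norm{\lambda_ke+w}^2$. If $\beta=2$, then $\nu=0$, both components vanish, and $E_1=E_2=\varepsilon_k=0$. Since $\alpha_k\lambda_k=\beta\tau$, in either case \eqref{eq:step1} gives
\begin{equation}
\label{eq:E}
 \alpha_k(\varepsilon_k+qE_1+E_2)\le\tau\nu/2 .
\end{equation}

The first line of \eqref{eq:step2} gives the identity
\[
 \alpha_k\inner{P_Vu_k}p=A_k\inner{v_k}{c_k}-A_{k-1}\inner{v_{k-1}}{c_{k-1}}+q\alpha_k\inner d{p-c_{k-1}}.
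\]
We have $c_{k-1}=x_{k-1}+\beta\lambda_kv_{k-1}/(1-q)$, $v_k=v_{k-1}+(1-q)d$ and $q\alpha_k\beta\lambda_k=\kappa(1-q)^2$. Therefore
\begin{align*}
 q\alpha_k\inner d{p-c_{k-1}}&=q\alpha_k\inner d{p-x_{k-1}}-\kappa\inner{v_k-v_{k-1}}{v_{k-1}}\\
 &=q\alpha_kE_1-\frac\kappa2\big(\norm{v_k}^2-\norm{v_{k-1}}^2\big).
\end{align*}
Similarly, $\alpha_kw=\tau(y_{k-1}-y_k)$, and so
\[
 \alpha_k\inner{P_{V^\perp}u_k}w=\alpha_k\inner ew+\tau\inner{y_{k-1}}{y_{k-1}-y_k}
 =\alpha_kE_2-\frac\tau2\big(\norm{y_k}^2-\norm{y_{k-1}}^2\big).
\]
Add these expressions for the two parts of $\alpha_k\inner{u_k}{\tilde x_k}$, use \eqref{eq:E}, and sum over the iterations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
The inclusion follows from Theorem~\ref{th:tf} and Lemma~\ref{lm:basic}(a). For the estimates we translate by $x_0\in V$, so that $x_0=0$, and we drop the index $k$. Summing \eqref{eq:step2} gives
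\begin{equation}
\label{eq:sums}
 B\,P_Vu^a=Av,\qquad B\,P_V\tilde x^a=Ac,\qquad B\,P_{V^\perp}\tilde x^a=-\tau y .
\end{equation}
Since $B\varepsilon^a=S-B\inner{u^a}{\tilde x^a}$ and $B=A-1$, it follows that
\begin{equation}
\label{eq:eps}
 \frac{B^2}A\varepsilon^a=\big(S-A\inner vc\big)-\frac SA+\frac{\tau B}A\inner{u^a}y .
\end{equation}
Next, $\varepsilon_\ell+\inner{u_\ell-u^*}{\tilde x_\ell-x^*}\ge0$ for every $\ell$, and $\inner{u^*}{x^*}=0$. Summing with weights $\alpha_\ell$ and using \eqref{eq:sums}, we get
\[
 S\ge A\inner v{x^*}-\tau\inner{u^*}y .
\]
Let $\hat u:=(u^*+Bu^a)/A$ and $\hat y:=P_{V^\perp}\hat u$. Inserting the last inequality and Proposition~\ref{pr:key} in \eqref{eq:eps} yields
\[
 \frac{B^2}A\varepsilon^a\le D\norm v-\frac\kappa2\norm v^2+\frac\tau2\big(\norm{\hat y}^2-\norm{y-\hat y}^2+\nu k\big).
\]
By Lemma~\ref{lm:basic}(a), $\norm{\hat u}\le M$. Since $P_V\hat u=v$, we have $\norm{\hat y}^2\le M^2-\norm v^2$. Dividing by $K/2$ and completing the square,
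\[
 \frac{2B^2}{AK}\varepsilon^a+\Big(\norm v-\frac DK\Big)^2+s^2\norm{y-\hat y}^2\le\frac{D^2}{K^2}+s^2(M^2+\nu k)\le\Big(r-\frac DK\Big)^2 .
\]
All three terms on the left are nonnegative. Hence
\[
 \norm v\le r,\qquad \varepsilon^a\le\frac{AKr^2}{2B^2},\qquad s\norm y\le r+sM\le2r.
\]
By \eqref{eq:sums}, $\norm{P_Vu^a}\le Ar/B$ and $2M\norm{P_{V^\perp}\tilde x^a}=2MKs^2\norm y/B\le4Kr^2/B$. It remains to note that $A/B=1/(1-q^k)$ and $1/B\le A/B^2=q^k/(1-q^k)^2$.
\end{proof}

\section{Lower Complexity Bounds}
\label{sec:low}

In this section $x_0=0$. A method knows $V$, $M$, $D$ and the tolerances, and it may perform arbitrary computations. Only its queries to $T$ are counted, and the query points need not lie in the span of earlier answers.

\begin{theorem}[Resolvents]
\label{th:low1}
Let $V$ and $V^\perp$ be infinite-dimensional, and let $\zeta>0$ be such that $s:=(1+\zeta)\rho/M<1$. Suppose a deterministic method reaches \eqref{eq:tc} with at most $N$ queries $(\lambda,z)\mapsto(\lambda T+I)^{-1}z$ for every subdifferential $T$ satisfying \emph{(A.1)} and \emph{(A.2)}. Then
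\[
 N\ge\log\frac{\zeta\rho D}{\epsilon}\Big/\log\frac{1+s}{1-s}.
\]
\end{theorem}

For $\rho\le M/4$, the choice $\zeta=1$ gives $N\ge\mathcal N/6$. Let $N^*(\epsilon)$ be the least number of resolvents that suffices for the class defined by (A.1) and (A.2). Letting first $\epsilon$ and then $\zeta$ tend to zero in Theorems~\ref{th:up}(a) and~\ref{th:low1}, we obtain, for every $0<\rho<M$,
\[
 \lim_{\epsilon\to0}\frac{\log(1/\epsilon)}{N^*(\epsilon)}=\log\frac{M+\rho}{M-\rho}.
\]

For evaluations we prove the lower bound for an easier task than \eqref{eq:tc}. For a convex function $F$, let
\[
 Z_\rho(F):=\{x:\ \dist(0,\partial F(x))\le\rho\}.
\]
A query at $x$ returns $F(x)$ and the whole set $\partial F(x)$. Randomized methods are assumed to be measurable.

\begin{theorem}[Evaluations]
\label{th:low2}
Let $0<\rho\le M/32$ and $0<\delta\le2^{-16}D$, and let $d$ be sufficiently large. Suppose that, for every convex $M$-Lipschitz $F:\R^d\to\R$ with a minimizer of norm at most $D$, a randomized method returns a point within $\delta$ of $Z_\rho(F)$ with probability greater than $1/2$. Then its worst-case number of queries exceeds
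\[
 2^{-21}\Big(\frac M\rho\,\log_2\frac D\delta\Big)^2 .
\]
\end{theorem}

By Lemma~\ref{lm:basic}(b), if \eqref{eq:tc} holds with $V=\R^d$ and $T=\partial F$, then $x$ is within $\epsilon/\rho$ of $Z_{2\rho}(F)$. So, for $\rho\le M/64$ and $\epsilon\le2^{-16}\rho D$, criterion \eqref{eq:tc} requires more than $2^{-23}\mathcal N^2$ evaluations. This matches Theorem~\ref{th:up}(b).

\subsection{Proof of Theorem \ref{th:low1}}
\label{sub:low1}

We adapt the classical chain with a geometrically decaying solution~\cite{nes}, which was split between two functions in~\cite{arj.sha}. Let $q=(1-s)/(1+s)$. Given orthonormal sequences $(a_k)_{k\ge1}$ in $V$ and $(b_k)_{k\ge1}$ in $V^\perp$, put $a_0=b_0=0$ and
\[
 w_k:=\frac{1+s}2a_k-\frac{1-s}2a_{k-1}+\frac{\sqrt{1-s^2}}2(b_k+b_{k-1}),\qquad
 x^*:=D\sqrt{1-q^2}\sum_{k\ge1}q^{k-1}a_k .
\]
The vectors $w_k$, $k\ge1$, are orthogonal, with $\norm{w_1}^2=(1+s)/2$ and $\norm{w_k}=1$ for $k\ge2$. Let $W$ be their closed span. Then $\norm{x^*}=D$ and $P_Wx^*=D\sqrt{1-q^2}\,w_1$. We take
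\[
 T=\partial f,\qquad f(x):=M\norm{P_W(x-x^*)}.
\]
Assumptions (A.1) and (A.2) hold, with $u^*=0$. The resolvent at $(\lambda,z)$ is determined by $\lambda$, $z$ and $P_W(z-x^*)$.

When the $k$th query point $z^k$ is presented, choose $a_k$ and $b_k$ orthogonal to their predecessors and to $z^1,\dots,z^k$. When the output $x$ is announced, choose the remaining $a_k,b_k$ in the same way, and orthogonal to $x$ as well. Then $z^k\perp w_i$ for $i>k$. So the $k$th answer depends only on vectors already chosen, and all answers are correct for the final $T$.

If $\Sigma$ is the left or right shift on $\ell_2$, then $\norm{\frac{1+s}2t-\frac{1-s}2\Sigma t}\ge s\norm t$. Applying this to the coefficients of $u=\sum t_kw_k$, and then to the sequence $(\inner{x-x^*}{a_k})_k$, gives
\begin{equation}
\label{eq:angle}
 \norm{P_Vu}\ge s\norm u\quad\forall u\in W,\qquad\quad \norm{P_W(P_Vx-x^*)}\ge sDq^N .
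\end{equation}
For the second inequality we used that $x\perp a_k$ for $k>N$.

Now let $u\in T^\varepsilon(x)$. Since $0\in T(x^*+e)$ for all $e\in W^\perp$, the definition of $T^\varepsilon$ forces $u\in W$. Since $T(x^*)$ is the ball of radius $M$ in $W$, it also gives
\begin{equation}
\label{eq:gap}
 \varepsilon\ge(M-\norm u)\,\norm{P_W(x-x^*)}.
\end{equation}
If \eqref{eq:tc} holds, then $\norm u\le\rho/s$ by \eqref{eq:angle}. Hence $\epsilon\ge(sM-\rho)Dq^N=\zeta\rho Dq^N$. \qed

\subsection{Proof of Theorem \ref{th:low2}}

Fix $\eta\in\,]0,1/4]$ and an integer $J\ge2$. Let $n\geq1$ be the largest power of two not exceeding $J/(32\eta^2)$, and put
\[
 N:=Jn,\qquad Q:=N-n,\qquad \Delta:=2^{-5J-2},\qquad C:=\{v\in\R^N_+:\ \norm v\le1\}.
\]
For an index set $I$, we write $v_I$ for the vector obtained by setting the other coordinates to zero, and $v(I):=\sum_{i\in I}v_i$. The notations $v_{<k}$, $v_{\ge k}$ and $v_{>k}$ are analogous. For $k=1,\dots,N$ define $\pi_k:C\to C$ by
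\[
 \pi_kv:=\Big(v_1,\dots,v_{k-1},\sqrt{1-\norm{v_{<k}}^2},0,\dots,0\Big).
\]

We first construct, up to a small perturbation, the conjugate of the hard function. Item (b) below will ensure that a query reveals only one new coordinate. Item (c) will ensure that small subgradients stay out of reach until the last coordinates are revealed.

\begin{proposition}
\label{pr:phi}
There is a continuous convex function $\phi:C\to\R$ such that:
\begin{itemize}
\item[\emph{(a)}] $\phi(0)=0$, $\phi\ge-1/2$, and $\phi\ge\inner z\cdot$ for some $z$ with $\norm z^2\le n/3$;
\item[\emph{(b)}] $\phi(\pi_kv)\le\phi(v)$ for all $k$ and all $v\in C$;
\item[\emph{(c)}] $\phi(\pi_kv)\le\phi(v)-\Delta$ for all $k$ and all $v\in C$ with $\norm v\le\eta$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: a family of partitions.} Divide $\{1,\dots,N\}$ into $J$ consecutive intervals of length $n$. Let $\mathcal P$ be the set of partitions obtained from this one by at most $J$ operations, each of which cuts one interval into two equal halves. Every $P\in\mathcal P$ has at most $2J$ intervals. It corresponds to a binary forest with $J$ roots and at most $3J$ nodes. Recording in depth-first order whether each node is cut gives a prefix-free binary code for the forest. Hence $|\mathcal P|\le2^{3J}$.

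We claim that for every $v\in C$ with $\norm v\le\eta$ there is $P\in\mathcal P$ with
\begin{equation}
\label{eq:good}
 v(I)\le1/4\qquad\forall I\in P .
\end{equation}
Indeed, keep cutting any interval with $v(I)>1/4$. Singletons never need to be cut, because $\eta\le1/4$. An interval of length $l$ that is cut has $\norm{v_I}^2>1/(16l)$, by the Cauchy--Schwarz inequality. Such intervals are disjoint for fixed $l$, so there are at most $16l\eta^2$ of them. Summing over $l=n,n/2,\dots$ gives at most $32n\eta^2\le J$ cuts.

\emph{Step 2: one function for each partition.} Let $P\in\mathcal P$ have the intervals $I_1,\dots,I_m$, listed from left to right. Define the convex functions
\begin{align*}
 \psi_i(v)&:=-\sum_{j<i}2^{-j}v(I_j)-2^{-i}\Big(1-\sum_{j<i}\norm{v_{I_j}}^2\Big),\qquad i=1,\dots,m,\\
 \psi_{m+1}(v)&:=-\sum_{j\le m}2^{-j}v(I_j),
\end{align*}
and let $\phi_P:=\max_{i\le m+1}\psi_i$. We have $\phi_P(0)=0$ and $\psi_1\equiv-1/2$. The function $\psi_{m+1}$ is linear, and its gradient has squared norm $\sum_j4^{-j}|I_j|\le n/3$. So $\phi_P$ satisfies (a).

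Let $v\in C$ and $g=\pi_kv$, where $k\in I_j$. For $i\le j$, the function $\psi_i$ involves only coordinates before $k$, so $\psi_i(g)=\psi_i(v)$. The vector $g$ has norm one and vanishes after $I_j$. Thus, for $i>j$,
\[
 \psi_i(g)=-\sum_{l\le j}2^{-l}g(I_l)\le-\sum_{l<j}2^{-l}g(I_l)-2^{-j}\norm{g_{I_j}}^2=\psi_j(g),
\]
where we used that the entries of $g$ lie in $[0,1]$. Consequently,
\begin{equation}
\label{eq:chain}
 \phi_P(\pi_kv)\le\max_{i\le m}\psi_i(v)\le\phi_P(v).
\end{equation}
If moreover $\norm v\le\eta$ and \eqref{eq:good} holds, then, for $i\le m$,
\[
 \psi_{m+1}(v)-\psi_i(v)\ge2^{-i}(1-\eta^2)-\frac14\sum_{j\ge i}2^{-j}\ge2^{-i-2}\ge2^{-2J-2}.
\]
In that case \eqref{eq:chain} improves to $\phi_P(\pi_kv)\le\phi_P(v)-2^{-2J-2}$.

\emph{Step 3: averaging.} Let $\phi:=|\mathcal P|^{-1}\sum_{P\in\mathcal P}\phi_P$. Properties (a) and (b) pass to the average, because the maps $\pi_k$ do not depend on $P$. If $\norm v\le\eta$, then by Step 1 at least one term drops by $2^{-2J-2}$ when $v$ is replaced by $\pi_kv$, and no term increases. Since $|\mathcal P|\le2^{3J}$, this proves (c).
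\end{proof}

We now pass to the conjugate, adding small offsets to break ties. For $v\in C$, let $\ell(v)$ be the index of the last nonzero coordinate if $\norm v=1$, and let $\ell(v)=N$ otherwise. The function $\ell$ is lower semicontinuous. Put $\omega:=\Delta/(2N^2)$ and, for $k=1,\dots,N$,
\[
 f_k(x):=\max\big\{\inner xv-\phi(v)-\omega\,\ell(v):\ v\in C,\ \ell(v)\le k\big\},\qquad f:=f_N .
\]
Each $f_k$ is convex and $1$-Lipschitz on $\R^N$ and depends only on $x_1,\dots,x_k$. Also $f_k(x)\le f(x)\le\norm x+1/2$.

\begin{proposition}
\label{pr:f}
The function $f$ has the following properties.
\begin{itemize}
\item[\emph{(a)}] It has a minimizer $x^*$ with $\norm{x^*}\le\sqrt n$, and $f(x^*)>-1$.
\item[\emph{(b)}] If $\norm{x_{\ge k}}\le\omega/2$, then $f(x)=f_k(x)$.
\item[\emph{(c)}] If $x\in Z_\eta(f)$, then $\norm{x_{>Q}}\ge\Delta/(14\eta)$.
\end{itemize}
\end{proposition}
\begin{proof}
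(a) Taking $v=0$ shows that $f\ge-\omega N>-1$. Let $x^*=z-\omega N(1,\dots,1)$, with $z$ as in Proposition~\ref{pr:phi}(a). For $v\in C$,
\[
 \inner{x^*}v-\phi(v)-\omega\ell(v)\le-\omega N\sum_iv_i-\omega\ell(v)\le-\omega N,
\]
since either $\sum_iv_i\ge\norm v=1$ or $\ell(v)=N$. So $x^*$ is a minimizer, and $\norm{x^*}\le\sqrt{n/3}+\omega N^{3/2}\le\sqrt n$.

(b) Let $\ell(v)>k$ and replace $v$ by $\pi_kv$, which has $\ell(\pi_kv)\le k$. The term $\inner xv$ decreases by at most $2\norm{x_{\ge k}}\le\omega$. The term $-\phi(v)$ does not decrease, and $-\omega\ell(v)$ increases by at least $\omega$. Hence such $v$ can be omitted from the maximum.

(c) Let $v\in\partial f(x)$ with $\norm v\le\eta$. Extend $\phi$ by $+\infty$ outside $C$. Then $f\le\phi^*$, so $f^*\ge\phi^{**}=\phi$. It follows that $v\in C$ and
\[
 f(x)=\inner xv-f^*(v)\le\inner xv-\phi(v).
\]
On the other hand, $f(x)\ge\inner x{\pi_kv}-\phi(\pi_kv)-\omega N$ for every $k$. Proposition~\ref{pr:phi}(c) now gives $\inner x{v-\pi_kv}\ge\Delta/2$.

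We have $v-\pi_kv=v_{\ge k}-t_ke_k$, where $t_k\in[0,1]$ and $e_k$ is the $k$th coordinate vector. Let $h$ be the mean of these vectors over $k=Q+1,\dots,N$. It is supported on the coordinates after $Q$. Since $n>J/(64\eta^2)$, we have $\norm h\le\eta+n^{-1/2}\le7\eta$. The claim follows from $\inner xh\ge\Delta/2$.
\end{proof}

The last step is the random rotation argument of~\cite{nem.yud,woo.sre}.

\begin{proof}[Proof of Theorem \ref{th:low2}]
Take $\eta=8\rho/M$ and $J=\lfloor\frac18\log_2(D/\delta)\rfloor\ge2$. Then
\[
 Q=(J-1)n>\frac{J^2}{128\eta^2}\ge2^{-21}\Big(\frac M\rho\log_2\frac D\delta\Big)^2,
\]
so it suffices to rule out methods with $Q$ queries. Rescaling the variable and the function preserves $\rho/M$ and $\delta/D$. We may therefore assume $M=2$ and $D=\sqrt n$. Then $\rho=\eta/4$ and, since $20\sqrt J\le2^{3J}$,
\begin{equation}
\label{eq:delta}
 \delta\le2^{-8J}\sqrt{J/32}\,/\eta\le\Delta/(28\eta).
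\end{equation}

Let $R=6\sqrt n+1$ and $d\ge N+32N^2R^2/\omega^2$. Let $U$ be a uniformly random $d\times N$ matrix with orthonormal columns $U_1,\dots,U_N$, and put
\[
 F_k(x):=\max\{f_k(U^\top x),\ 2\norm x-R\},\qquad F:=F_N .
\]
The function $F$ is convex and $2$-Lipschitz, and $Ux^*$ minimizes it. All the $F_k$ equal $2\norm x-R$ on the set $\norm x>R+1/2$.

\emph{Location of $Z_\rho(F)$.} Let $w\in\partial F(x)$ with $\norm w\le\rho$. Then $\norm x\le R+1/2$. Moreover,
\[
 w=(1-t)Uv+2t\,x/\norm x,\qquad v\in\partial f(U^\top x),\quad t\in[0,1],
\]
where $t=0$ unless $2\norm x-R=F(x)>-1$. If $t>0$, then $\norm x\ge3\sqrt n$. Since $\inner{Uv}{x-Ux^*}\ge0$, we then get
\[
 \inner w{x-Ux^*}\ge2t(\norm x-\sqrt n)\ge t\norm{x-Ux^*}.
\]
Hence $t\le\rho$ in all cases, and $\norm v\le3\rho/(1-\rho)\le\eta$. By Proposition~\ref{pr:f}(c) and \eqref{eq:delta}, every point $x$ within $\delta$ of $Z_\rho(F)$ satisfies
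\begin{equation}
\label{eq:succ}
 \norm x<2R,\qquad \norm{(U^\top x)_{>Q}}\ge\Delta/(28\eta)>\omega/2 .
\end{equation}

\emph{Progress of the method.} Fix the random seed of the method. Consider the auxiliary run in which the $k$th query is answered with $F_k$ instead of $F$. Let $x^1,\dots,x^Q$ be its queries and $x^{Q+1}$ its output. Then $x^k$ is a function of $U_1,\dots,U_{k-1}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-N$. So the conditional mean of $\norm{(U^\top x^k)_{\ge k}}^2$ is at most $N\norm{x^k}^2/(d-N)$. By Markov's inequality and a union bound, with probability at least $1/2$,
\begin{equation}
\label{eq:event}
 \norm{(U^\top x^k)_{\ge k}}\le\frac\omega{4R}\norm{x^k},\qquad k=1,\dots,Q+1 .
\end{equation}

On this event, each query has either $\norm{x^k}>R+1/2$ or $\norm{(U^\top x^k)_{\ge k}}<\omega/2$. In both cases $F=F_k$ near $x^k$, in the second by Proposition~\ref{pr:f}(b). By induction, the true run coincides with the auxiliary one. Its output violates \eqref{eq:succ}, by \eqref{eq:event} with $k=Q+1$. Averaging over the seed, we find a matrix $U$ for which the method succeeds with probability at most $1/2$.
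\end{proof}

\section{Applications to Operator Splitting and Optimization}
\label{sec:app}

Consider the inclusion
\begin{equation}
\label{eq:sum}
 0\in\sum_{i=1}^mT_i(x),
\end{equation}
where each $T_i:\HH\tos\HH$ is maximal monotone and bounded by $M_i>0$. Let $M:=\sum_iM_i$, and assume that a solution lies within $D$ of $x_0$. The criterion of~\cite{lim.alv} for \eqref{eq:sum} allows each operator its own point, with mutual distances at most $\delta$. The bound proved there grows like $1/\delta$ and $1/\epsilon$. We ask for one common point:
\begin{equation}
\label{eq:tcsum}
 u_i\in T_i^{\varepsilon_i}(x)\quad(i=1,\dots,m),\qquad \Big\|\sum_{i=1}^mu_i\Big\|\le\rho,\qquad \sum_{i=1}^m\varepsilon_i\le\epsilon .
\end{equation}

\begin{theorem}[Iteration-complexity]
\label{th:sum}
Let $0<\rho\le M/16$ and $0<\epsilon\le\rho D/2$, and let $\mathcal N$ be as in \eqref{eq:N}.
\begin{itemize}
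\item[\emph{(a)}] Criterion \eqref{eq:tcsum} can be reached in $\mathcal O(\mathcal N)$ parallel iterations. Each iteration forms two weighted averages over $i$, and uses either one resolvent or $\mathcal O(\mathcal N)$ evaluations of each $T_i$. The constants do not depend on $m$.
\item[\emph{(b)}] If $\HH$ is infinite-dimensional, $m=2$ and $M_1=M_2$, then every deterministic method that accesses the operators through resolvents needs at least $\mathcal N/24$ of them in the worst case.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $t_i=M_i/M$, and give $\HH^m$ the inner product $\sum_it_i\inner{x_i}{x_i'}$. Let $\mathbf V$ be the diagonal subspace and $\mathbf T=t_1^{-1}T_1\times\dots\times t_m^{-1}T_m$. Then (A.1) and (A.2) hold with the same $M$ and $D$, and $P_{\mathbf V}$ is the average with weights $t_i$. The resolvents of $\mathbf T$ and the procedure of Lemma~\ref{lm:inner} act on each component separately.

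Theorem~\ref{th:up} gives $\mathbf u=(u_i/t_i)_i\in\mathbf T^\epsilon(x,\dots,x)$ with $\norm{\sum_iu_i}=\norm{P_{\mathbf V}\mathbf u}\le\rho$. The inclusion says that the nonnegative numbers $\varepsilon_i:=\sup\{\inner{u'-u_i}{x-x'}:(x',u')\in\mathrm G(T_i)\}$ have sum at most $\epsilon$.

(b) Use the construction of Subsection~\ref{sub:low1} with $s=8\rho/M$. Let $T_1$ and $T_2$ be the subdifferentials of $\frac M2\norm{P_W(\cdot-x^*)}$ and $\frac M2\norm{P_{V^\perp}(\cdot)}$. The operator $T_2$ may be given to the method in advance. If \eqref{eq:tcsum} holds after $N$ queries, then $u_1\in W$ and $u_2\in V^\perp$. So $\norm{u_1}\le\rho/s=M/8$ and $\norm{u_2}\le M/4$. Applying \eqref{eq:gap} to both operators, and then \eqref{eq:angle},
\[
 \epsilon\ge\frac M4\big(\norm{P_W(x-x^*)}+\norm{P_{V^\perp}x}\big)\ge\frac M4\norm{P_W(P_Vx-x^*)}\ge2\rho Dq^N .
\]
Finally, $\log(1/q)\le3s$ because $s\le1/2$.
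\end{proof}

\noindent
{\bf Applications to optimization.} For $V=\HH$ and $T=\partial f$, our results give the complexity of three standard notions of approximate stationarity. The first is the stopping test of bundle methods, and the third is Goldstein's~\cite{gol}.

\begin{theorem}[Oracle complexity]
\label{th:opt}
Consider the convex $M$-Lipschitz functions $f$, on Euclidean spaces of arbitrary dimension, that have a minimizer within $D$ of the starting point. Let $0<\rho\le M/64$. For deterministic and for randomized methods, the optimal worst-case number of subgradient evaluations is:
\begin{itemize}
\item[\emph{(a)}] $\Theta\big((M/\rho)^2\log^2(\rho D/\epsilon)\big)$ to find $x$ with $\dist(0,\partial_\epsilon f(x))\le\rho$, if $0<\epsilon\le2^{-16}\rho D$;
\item[\emph{(b)}] $\Theta\big((M/\rho)^2\log^2(D/\delta)\big)$ to find $x$ within $\delta$ of $Z_\rho(f)$, if $0<\delta\le2^{-16}D$;
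\item[\emph{(c)}] $\Theta\big((M/\rho)^2\log^2(D/\delta)\big)$ to find $x$ such that a convex combination of subgradients at points within $\delta$ of $x$ has norm at most $\rho$, if $0<\delta\le2^{-16}(\rho/M)^2D$.
\end{itemize}
\end{theorem}
\begin{proof}
Items (a) and (b) follow from Theorem~\ref{th:up}(b), Theorem~\ref{th:low2} and Lemma~\ref{lm:basic}(b). For the upper bound in (b), use the tolerances $\rho/2$ and $\rho\delta/2$.

The convex combination in (c) belongs to $\partial_{2M\delta}f(x)$, by Lemma~\ref{lm:basic}(a). Since $\rho D/(2M\delta)\ge2^7\sqrt{D/\delta}\ge2^{16}$, the lower bound follows from (a).

For the upper bound in (c), run the method of Theorem~\ref{th:up}(b) with $V=\HH$ and $\epsilon=\delta\rho^3/M^2$. Here $y_k=0$, and the points queried in iteration $k$ have the form
\[
 c_{k-1}-\lambda_k\Big(\frac q{1-q}v_{k-1}+h\Big),\qquad \norm{v_{k-1}},\ \norm h\le M.
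\]
These points, and their average $\tilde x_k$, lie within $KMq^{k-1}$ of $c_{k-1}$. Hence $\norm{c_k-c_{k-1}}\le(1-q)KMq^{k-1}$, and all points queried after iteration $j$ lie within $KMq^j$ of $c_j$.

Let $j$ be the least index with $KMq^j\le\delta$. From $K=16D/\rho$, $q\ge3/4$ and $q^N\le\epsilon/(80\rho D)$ we get $q^{N-j}\le\rho/M$. So $j<N$, and the first $j$ iterations have total weight $B_j/B_N\le\rho/M$ in $u_N^a$. Removing them and renormalizing changes $u_N^a$ by at most $2\rho$. Thus $x=c_j$ satisfies (c) with $3\rho$ in place of $\rho$. Running the method with $\rho/3$ proves the claim, because $\log(\rho D/\epsilon)=\mathcal O(\log(D/\delta))$.
\end{proof}

\section{Conclusions}

For bounded operators, Spingarn's problem has complexity $\Theta(\mathcal N)$ in resolvents and $\Theta(\mathcal N^2)$ in evaluations, where $\mathcal N=(M/\rho)\log(\rho D/\epsilon)$. An inexact partial inverse method with a geometrically decreasing scaling factor attains both bounds. It also gives a parallel splitting method in which all operators are certified at one point, at a cost logarithmic in $1/\epsilon$. The lower bound for evaluations determines the complexity of making subgradients small in nonsmooth convex optimization. Our lower bound for resolvents covers deterministic methods only, and we have not considered the complexity in fixed dimension.

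\end{document}
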